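\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem*{rmk}{Remark}

\newcommand{\Px}{\mathbb{P}_x}

\title{On a Leave-One-Out Bound for the Number of Clusters in Dirichlet Process Mixture Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Dirichlet process mixture of normals with concentration $\alpha$ and a uniform prior on an interval $\Theta$ containing the data, a theorem of Yang, Xia, Ho and Jordan bounds the posterior odds of $s+1$ clusters against $s$ clusters from below by $C\alpha/(s|\Theta|)$. We prove this bound in a few lines, by conditioning on the clustering of all observations but one and then summing over the observation left out. The proof works for every sample size $n\ge 2s$. It gives $C=1/5$ when $|\Theta|\ge1$ and an explicit constant for shorter intervals, where we show that no universal constant exists. The same lines cover Pitman-Yor mixtures, and under a Gaussian prior they improve the order $1/s^2$ to $1/s$.
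\end{abstract}

\section{Introduction}

Mixture models built on the Dirichlet process~\cite{Ferguson,Antoniak} or the Pitman-Yor process~\cite{PitmanYor} treat the number of clusters in a sample as a random quantity. It is tempting to read its posterior distribution as an estimate of the number of components in the population. Miller and Harrison~\cite{MH13,MH14} showed that this estimate is inconsistent. Later work has carried their result to other priors~\cite{Alamichel}, restored consistency in some models through a prior on the concentration parameter~\cite{ALRZ}, and established logarithmic growth of the number of clusters in well-specified models with a large concentration parameter~\cite{Ascolani}.

Yang, Xia, Ho and Jordan~\cite{YXHJ} gave a quantitative form of the phenomenon which does not require the data to come from a mixture. Their main result, Theorem~3.1, is a lower bound of order $\alpha/(s|\Theta|)$ on the ratio $R(s|x)$ of the posterior probabilities of $s+1$ and $s$ clusters. Their argument enumerates all ways of splitting a cluster in two. The closest earlier argument, and the simplest one we know of, is that of Miller and Harrison~\cite{MH14}, who split off a single observation. Both compare partitions in pairs and then count how often each partition has been used. As written, both reach only the order $1/s^2$.

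We keep Miller and Harrison's idea of isolating one observation, along with their use of an upper bound on the component density, but we dispense with the pairing and counting of partitions. In its place we use the conditional law of one observation's cluster given all the others, familiar from the Gibbs samplers of Escobar~\cite{Escobar} and Neal~\cite{Neal}. This law and linearity of expectation give the following results.
\begin{itemize}
\item For a uniform prior on an interval $\Theta$ containing the data, $R(s|x)\ge C\alpha/(s|\Theta|)$ whenever $n\ge2s$. The constant is explicit, does not depend on the data, and is at least $1/5$ when $|\Theta|\ge1$.
\item For the prior $\mathcal N(0,\sigma^2)$, $R(s|x)\ge C\alpha/(s(1+\sigma))$ whenever $n\ge4s$, where $C$ can be taken to depend only on a median of the $|x_i|$. The bound in~\cite{YXHJ} is asymptotic and of order $1/s^2$; the order $1/s$ was left there as an open problem.
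\item For a Pitman-Yor mixture with discount $\xi$, both bounds hold with $\alpha+\xi s$ in place of $\alpha$.
\end{itemize}
The constants are called universal in~\cite{YXHJ}. Taken literally, this fails as $|\Theta|\to0$ in the first case, and for data far from the origin in the second, so the qualifications above cannot be dropped.

Section~\ref{sec:prelim} sets up the model and reviews the two earlier arguments. Section~\ref{sec:dp} contains the proof for Dirichlet process mixtures, and Section~\ref{sec:py} treats Pitman-Yor mixtures. Section~\ref{sec:examples}, on which the lower bounds do not depend, gives the examples concerning the constants. We close with a discussion in Section~\ref{sec:discussion}.

\medskip
\noindent\textit{Notation:} We write $x=(x_1,\dots,x_n)$ for the data, $\Px$ for posterior probability given $x$, and $[n]=\{1,\dots,n\}$. We put
\[
\varphi(u)=e^{-u^2/2},\qquad G(t)=\int_0^t\varphi(u)\,du .
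\]
An index $i$ is \emph{alone} in a partition if $\{i\}$ is one of its clusters.

\section{Preliminaries}
\label{sec:prelim}

In a Dirichlet process mixture model (DPMM) with concentration $\alpha>0$, a partition $\{A_1,\dots,A_s\}$ of $[n]$ has prior probability proportional to $\alpha^s\prod_j(|A_j|-1)!$. The clusters receive independent means $\theta_j$ from a prior density $\pi$. Given these, the observations are independent, with $x_i\sim\mathcal N(\theta_j,1)$ for $i\in A_j$. (This is the component family used in the proofs of~\cite{YXHJ}.) The joint posterior density of the partition and the means is therefore proportional to
\begin{equation}
\label{eq:posterior}
\prod_{j=1}^s\Big(\alpha\,(|A_j|-1)!\;\pi(\theta_j)\prod_{i\in A_j}\varphi(x_i-\theta_j)\Big),
\end{equation}
with a normalizing constant that is the same for all $s$. Writing $K_n$ for the number of clusters, we define
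\[
R(s|x)=\frac{\Px(K_n=s+1)}{\Px(K_n=s)},\qquad
h(y)=\int\varphi(y-\theta)\,\pi(\theta)\,d\theta .
\]

We recall the earlier arguments for comparison only; neither is used below. Suppose that $h(x_i)\ge\delta$ for all $i$. Miller and Harrison compare each ordered partition with those obtained by moving one index into a new last cluster. They bound the size of the cluster it leaves by $n$, and observe that each new partition arises at most $s$ times. For the DPMM, the proof of their Lemma~3.5 and their Eq.~(4.1), in the arXiv numbering of~\cite{MH14}, yield
\begin{equation}
\label{eq:MH}
R(s|x)\ge\frac{\alpha\delta}{s(s+1)}\cdot\frac{n-s}{n-1}.
\end{equation}

Yang et al.~\cite{YXHJ} estimate a ratio of truncated Gaussian integrals for every split of every cluster, sum over the sizes of the parts, and divide by the $\binom{s+1}{2}$ ways of merging two clusters. To arrive at the order $1/s$, they use that the number of clusters of size at least two is of order $s$. This fails for a partition with $s-1$ singletons, and without it their argument also gives $1/s^2$.

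\section{A Lower Bound for the Posterior of the DPMM}
\label{sec:dp}

We first prove the main theorem, which concerns the uniform prior. The Gaussian prior then requires only a different lower bound on $h$.

\subsection{Uniform prior}

\begin{theorem}
\label{thm:uniform}
Consider the DPMM with $\pi$ uniform on a bounded interval $\Theta$. If $n\ge2s$ and $x_1,\dots,x_n\in\Theta$, then
\[
R(s|x)\ge C\cdot\frac{\alpha}{s|\Theta|},\qquad\text{where } C=\frac{G(|\Theta|)}{4}.
\]
In particular, the bound holds with the universal constant $1/5$ whenever $|\Theta|\ge1$.
\end{theorem}

\begin{rmk}
The proof in~\cite{YXHJ} assumes that the data keep a distance $c>0$ from the endpoints of $\Theta$, and its constant contains the factor $\operatorname{erf}(c/\sqrt2)^2$. In that situation $G(|\Theta|)\ge G(c)\ge\operatorname{erf}(c/\sqrt2)^2$. Thus Theorem~\ref{thm:uniform} recovers the bound asserted there, up to a numerical factor, for intervals of every length, and it needs no margin.
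\end{rmk}

\begin{proof}
Put $\delta=G(|\Theta|)/|\Theta|$. The point $x_i$ cuts $\Theta$ into pieces of lengths $u$ and $v$, and $\varphi$ decreases on $[0,\infty)$, so $|\Theta|\,h(x_i)=G(u)+G(v)\ge G(u+v)$. Hence $h(x_i)\ge\delta$.

Fix $i$, and condition on the clusters formed by the other $n-1$ indices and on the means of those clusters. Suppose that there are $s$ of them, with sizes $b_j$ and means $\theta_j$. By~\eqref{eq:posterior}, the conditional probabilities that $i$ joins cluster $j$ and that $i$ is alone are proportional to
\begin{equation}
\label{eq:weights}
b_j\,\varphi(x_i-\theta_j)\quad(j=1,\dots,s)\qquad\text{and}\qquad\alpha\,h(x_i),
\end{equation}
where the mean of the new cluster has been integrated out. The first $s$ weights total at most $n$, and the last is at least $\alpha\delta$. Integrating over the event that the other indices form $s$ clusters, we get
\begin{equation}
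\label{eq:key}
\Px(K_n=s+1,\ i\text{ alone})\ \ge\ \frac{\alpha\delta}{n}\,\Px(K_n=s,\ i\text{ not alone}).
\end{equation}
Now sum over $i$. In a partition with $k$ clusters at most $k$ indices are alone, so
\[
(s+1)\,\Px(K_n=s+1)\ \ge\ \frac{\alpha\delta}{n}\,(n-s)\,\Px(K_n=s).
\]
Since $n-s\ge n/2$ and $s+1\le2s$, this gives $R(s|x)\ge\alpha\delta/(4s)$. The last assertion follows from $G(1)\ge\int_0^1(1-u^2/2)\,du=5/6$.
\end{proof}

\subsection{Gaussian prior}

Under a Gaussian prior $h$ is not bounded away from zero, so we sum only over the observations of moderate size. The same restriction is made in~\cite[Theorem~4.1]{MH14}.

\begin{theorem}
\label{thm:gaussian}
Consider the DPMM with $\pi=\mathcal N(0,\sigma^2)$. If $n\ge4s$ and at least half of the observations lie in $[-r,r]$, then
\[
R(s|x)\ge C\cdot\frac{\alpha}{s(1+\sigma)},\qquad\text{where } C=\frac18\exp\Big(-\frac{r^2}{2(1+\sigma^2)}\Big)\ge\frac{e^{-r^2/2}}{8}.
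\]
\end{theorem}

\begin{rmk}
For i.i.d.\ data from any distribution $P$, choose $r$ with $P([-r,r])>1/2$. By the strong law of large numbers, the bound then holds almost surely for all large $n$. For an infinite exchangeable sequence the same is true given its directing measure. This improves the order in $s$ of Theorem~3.4 of~\cite{YXHJ}. If the second moment of $P$ is at most the prior predictive variance $1+\sigma^2$, Markov's inequality allows $r^2=3(1+\sigma^2)$, and then $C=e^{-3/2}/8$ is universal.
\end{rmk}

\begin{proof}
Here $h(y)=(1+\sigma^2)^{-1/2}\exp\big(-y^2/(2(1+\sigma^2))\big)$. So~\eqref{eq:key} holds with $\delta=8C/(1+\sigma)$ for every $i$ with $|x_i|\le r$. When $K_n=s$, at least $n/2-s\ge n/4$ of these indices are not alone. Summing~\eqref{eq:key} over them gives $(s+1)R(s|x)\ge\alpha\delta/4$, and hence $R(s|x)\ge\alpha\delta/(8s)$.
\end{proof}

\section{Extension to Pitman-Yor mixtures}
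\label{sec:py}

In a Pitman-Yor process mixture model (PYPMM) with $\alpha>0$ and discount $0\le\xi<1$, the prior probability of $\{A_1,\dots,A_s\}$ is proportional to
\[
\prod_{j=1}^s\Big((\alpha+(j-1)\xi)\prod_{k=1}^{|A_j|-1}(k-\xi)\Big),
\]
and the rest of the model is unchanged. The next result corresponds to Theorems~4.1 and~4.2 of~\cite{YXHJ}, again with a gain of a factor $s$ in the Gaussian case.

\begin{theorem}
Theorems~\ref{thm:uniform} and~\ref{thm:gaussian} hold for the PYPMM, with the same constants and with $\alpha+\xi s$ in place of $\alpha$.
\end{theorem}

\begin{proof}
The weights~\eqref{eq:weights} become $(b_j-\xi)\varphi(x_i-\theta_j)$ and $(\alpha+\xi s)h(x_i)$. The first $s$ of them still total at most $n$, so~\eqref{eq:key} holds with $\alpha+\xi s$ in place of $\alpha$. The summation over $i$ is the same as before.
\end{proof}

\section{Examples}
\label{sec:examples}

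The constants in Section~\ref{sec:dp} become small when $\Theta$ is very short, or when the data lie far in the tail of the Gaussian prior. We show that every valid bound must have this feature, already for $s=1$.

\begin{prop}
\label{prop:upper}
There is a universal constant $C'$ such that the following hold for the DPMM and all $n\ge6$.
\begin{enumerate}
\item[(a)] If $\pi$ is uniform on an interval of length $L\le1$ containing the data, then $R(1|x)\le C'\alpha\log(e/L)$.
\item[(b)] If $\pi=\mathcal N(0,1)$ and the data lie in $[\mu,\mu+1]$ with $\mu\ge0$, then $R(1|x)\le C'\alpha\,e^{\mu-\mu^2/8}$.
\end{enumerate}
\end{prop}

\begin{rmk}
Since $L\log(e/L)\to0$ as $L\to0$, part~(a) shows that no single constant works in Theorem~\ref{thm:uniform} for all $\Theta$, however large $n$ is. It also shows that the divergence $R(s|x)\to\infty$ stated in Corollary~3.3 of~\cite{YXHJ} needs further hypotheses. Letting $\mu\to\infty$ in part~(b) shows that the constant for the Gaussian prior must depend on the data.
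\end{rmk}

\begin{proof}
We group the partitions by cluster size, as in~\cite{MH13,ALRZ}. For nonempty $S\subseteq[n]$, let $\bar x_S$ be the average of $(x_i)_{i\in S}$, and set
\[
a(S)=\int e^{-|S|(\theta-\bar x_S)^2/2}\,\pi(\theta)\,d\theta,\qquad
w_j=\max_{|S|=j}\frac{a(S)\,a(S^c)}{a([n])}.
\]
Completing the square in~\eqref{eq:posterior} gives, for $|S|=j$,
\[
\frac{\Px(\{S,S^c\})}{\Px(\{[n]\})}
=\binom nj^{-1}\frac{\alpha n}{j(n-j)}\cdot\frac{a(S)\,a(S^c)}{a([n])}\,
\exp\Big(\frac{nY_S}{2(n-j)}\Big),
\]
where $Y_S=j(\bar x_S-\bar x_{[n]})^2$.

In both parts the data lie in an interval of length one. For such data and a uniformly random $S$ of size $j$, Hoeffding's inequality for sampling without replacement~\cite[Theorems~2 and~4]{Hoeffding} states that $\Pr(|\bar x_S-\bar x_{[n]}|\ge\varepsilon)\le2e^{-2j\varepsilon^2}$ for all $\varepsilon>0$. Thus $\Pr(Y_S\ge t)\le2e^{-2t}$, and $\mathbb E\,e^{Y_S}\le1+\int_0^\infty2e^{-t}\,dt=3$. Every partition into two clusters has a cluster of size $j\le n/2$, and then $n/(n-j)\le2$. Therefore
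\begin{equation}
\label{eq:upper}
R(1|x)\le6\alpha\sum_{1\le j\le n/2}\frac{w_j}{j}.
\end{equation}

(a) Let $g_k=G(L\sqrt k)/(L\sqrt k)$. If $|S|=k$ and $\bar x_S$ cuts the interval into pieces of lengths $u$ and $v$, then
\[
a(S)=\frac{G(u\sqrt k)+G(v\sqrt k)}{L\sqrt k}\in[g_k,\,2g_k].
\]
For $j\le n/2$ we have $g_{n-j}\le\sqrt2\,g_n$, because $G$ is increasing. Since also $G(t)\le\min(t,2)$,
\[
w_j\le4\sqrt2\,g_j\le6\min\Big(1,\frac{2}{L\sqrt j}\Big).
\]
In the sum in~\eqref{eq:upper}, the terms with $j\le L^{-2}$ contribute at most $6(1+2\log(1/L))$. The others contribute at most $(12/L)\sum_{j>L^{-2}}j^{-3/2}\le36$.

(b) For $|S|=k$ we now have $a(S)=(k+1)^{-1/2}\exp\big(-k\bar x_S^2/(2(k+1))\big)$. Using $j\ge1$ and $n-j\ge n/2\ge3$, we obtain
\[
w_j\le\sqrt{\frac2j}\,\exp\Big(-\frac{\mu^2}{4}-\frac{3\mu^2}{8}+\frac{(\mu+1)^2}{2}\Big)
=\sqrt{\frac{2e}{j}}\;e^{\mu-\mu^2/8}.
\]
The claim follows from~\eqref{eq:upper}, since $\sum_j j^{-3/2}$ converges.
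\end{proof}

\section{Discussion}
\label{sec:discussion}

We have derived the lower bounds for both priors and both processes from the single inequality~\eqref{eq:key}. The derivation uses no map between partitions, no count of preimages, and no marginal likelihood of more than one observation. Conditioning also accounts for the better rate. In~\eqref{eq:MH}, each of the $s$ clusters that an observation might rejoin is treated separately and its size is bounded by $n$. That count could be refined by keeping track of the sizes. In~\eqref{eq:weights} no refinement is needed, since the $s$ clusters appear together and their sizes add up to $n-1$.

Normality entered the lower bounds only through $\varphi\le1$ and the evaluation of $h$. For any family of positive component densities $f_\theta$, on any sample space, the same reasoning gives~\eqref{eq:key} whenever $\int f_\theta(x_i)\pi(\theta)\,d\theta\ge\delta\sup_\theta f_\theta(x_i)$ and the supremum is finite.

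The argument sees only new clusters of size one, so it cannot detect growth of $R(s|x)$ with $n$. Such growth occurs for some data~\cite{MH13} and, by Proposition~\ref{prop:upper}, not for others. It would be interesting to know whether leaving out several observations at a time gives an equally short account of it.

\end{document}
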